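# TIED HYPOTHESES IN LARGE-MARGIN RERANKING: A TRADE-OFF BETWEEN DATA AND TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $n$-best list often contains several hypotheses with the fewest word errors. The convergence theorem for the loss-sensitive perceptron assumes that some linear model ranks all of them above the rest, although a decoder only has to put one of them first. We study the cost of dropping this assumption.

Scale the lists to diameter at most 1, and let feature vectors have norm at most $1/\delta$. Suppose that a unit-norm model scores some optimal hypothesis at least $\delta$ and every non-optimal hypothesis at most 0. We give a perceptron with random beam pruning that learns from $n^{\tilde O(\mu)}$ examples, in time $n^{\tilde O(\nu)}$ times the dimension, whenever $1\le\mu\le\nu$ and $\nu\mu^3\ge\delta^{-2}$. For $n\ge1/\delta$, no statistical query learner improves on this curve, apart from powers of $\log(1/\delta)$ in the exponents.

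Without a fixed threshold the lower bound still holds, and $\nu\mu\ge\delta^{-2}$ suffices. When trigger features are computed from the decoder's own output, exhaustive search is optimal among statistical query learners, up to a constant factor in the exponent, even with two hypotheses per utterance.

***Index Terms*—** Perceptrons, Reranking, Statistical queries, Trigger features

## 1. INTRODUCTION

A linear reranker receives a list $X$ of hypotheses, represented by feature vectors, and outputs

$$x^*=\arg\max_{x\in X}\langle U,x\rangle .$$

Singh-Miller and Collins [1] observed that several hypotheses can share the lowest word error count, and designed their perceptron to treat this whole set $G$ as correct. Their analysis gives $O(\delta^{-2})$ updates if some unit vector $U$ separates every member of $G$ from every other hypothesis with margin $\delta$.

This requirement is stronger than perfect decoding. Take one feature, with optimal hypotheses at $\pm\frac12$ and a non-optimal hypothesis at $0$. Every nonzero weight decodes correctly, but none separates. The natural assumption is that the model's *first choice* is optimal. The learner is then not told which member of $G$ that choice is.

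Exhaustive search learns under this assumption from few examples, in time $n^{O(1/\delta^2)}$. We ask how much of that time is necessary, and how much more data can save.

Our first result is an algorithm. It prunes each list with a random linear scorer and trains a perceptron on nonlinear features of the survivors. Suppose that a fixed threshold separates the first choice from the non-optimal hypotheses. Then, up to logarithmic factors in the exponents, $n^\mu$ examples and time $n^\nu$ suffice along the curve

$$\nu\mu^3=\delta^{-2},\qquad 1\le\mu\le\nu . \tag{1}$$

Our second result is that (1) is optimal for statistical query learners, with any output representation. This class includes our algorithm and gradient methods that use only estimates of expected gradients. The optimal time exponent thus falls from $\delta^{-2}$ to about $\delta^{-1/2}$ as data is added.

Our third result concerns trigger features, which record whether a word occurred earlier in the conversation. In [1] it made little empirical difference whether the history came from the recognizer or from the reranker. We show that in the worst case this choice can turn an easy learning problem into one that needs exhaustive search.

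## 2. SETTING

We use the following notation.

- An *example* is a list $X\subset\mathbb R^d$ of at most $n$ hypotheses, where $n\ge2$, together with its nonempty set $G$ of optimal hypotheses. The others form $B=X\setminus G$.
- Any two hypotheses in a list satisfy $\|x-x'\|\le1$. Every hypothesis satisfies $\|x\|\le R$, where $R\ge1$. The two scales differ because hypotheses in a list share most of their features.
- Examples are drawn independently from an unknown distribution. The *error* of a reranker is the probability that it selects a member of $B$.
- We take $0<\delta,\epsilon\le\frac12$. A tilde, as in $\tilde O$, hides powers of $\log(1/\delta)$. Real arithmetic and Gaussian sampling have unit cost.

### 2.1. Separability

A distribution is *top-separable* with margin $\delta$ if some unit vector $U$ satisfies, on every example,

$$\max_{g\in G}\langle U,g\rangle\ge\langle U,b\rangle+\delta\qquad\forall b\in B .$$

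It is *threshold-separable* with margin $\delta$ if, more strongly,

$$\max_{g\in G}\langle U,g\rangle\ge\delta,\qquad\langle U,b\rangle\le0\quad\forall b\in B .$$

Neither condition constrains the remaining members of $G$.

The threshold can in effect depend on the utterance. Suppose that the data is top-separable, and that a unit-norm linear function of utterance-level features predicts the winning score within $\delta/4$. Append those features and a constant to every hypothesis, subtract the prediction, and add $3\delta/4$. The result is threshold-separable with margin $\delta/4$. This changes $R$ but not the diameter of any list.

In [1] the margin for $b$ is multiplied by its number of excess word errors. That only strengthens the assumptions, so our upper bounds apply. In our lower bounds every non-optimal hypothesis has one excess error, so they apply too.

### 2.2. Statistical Queries

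A statistical query (SQ) learner [2] submits functions from examples to $[-1,1]$. It receives their expectations up to an adversarial error $\eta$, the *tolerance*. One query can be answered from about $\eta^{-2}$ examples. As usual, the inverse tolerance stands for data and the number of queries stands for time.

## 3. TRAINING: PERCEPTRON WITH RANDOM PRUNING

Figure 1 gives the algorithm. Its update has the form used in [1], with equal weight on all surviving optimal hypotheses. With linear features, this average can cancel the one hypothesis that $U$ prefers. The nonlinear features allow a score under which that hypothesis outweighs the rest of the list. Pruning reduces the polynomial degree that such a score needs.

---

**Input:** $n,R,\delta,\epsilon$ and a parameter $\mu\ge1$.

**Definitions:** For a vector $\xi$ and a list $X$, let $x_0$ maximize $\langle\xi,x\rangle$ over $X$.

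- Threshold-separable case: $\kappa=\mu^2\delta$ and $\hat x=x/R$.
- Top-separable case: $\kappa=\mu\delta$ and $\hat x=x-x_0$. Replace $R$ by 1.
- $s$ is the least even integer at least $4\mu\ln(64n/\epsilon)$.
- $h=8s/\kappa^2$, $\ Q=(10R/\kappa)^s$, $\ N=\lceil Q^4\rceil$.
- The *beam* is $\{x\in X:\langle\xi,x_0-x\rangle\le\sqrt{8s}\}$.
- For independent $\omega_1,\dots,\omega_N\sim\mathcal N(0,I)$,

$$\Psi(x)=N^{-1/2}\Big(e^{\,s\|\hat x\|^2/2+i\sqrt s\langle\omega_l,\hat x\rangle}\Big)_{l\le N}\in\mathbb C^N=\mathbb R^{2N}.$$

**Algorithm:** Draw $\lceil5e^h\rceil$ independent vectors $\xi\sim\mathcal N(0,I)$. For each one, set $\bar\alpha\leftarrow0$ and repeat $\lceil Q^5\rceil$ times:

- The current reranker selects the member $y$ of the beam that maximizes $\langle\bar\alpha,\Psi(y)\rangle$.
- Let $G'$ be the part of $G$ in the beam. If $y\in B$ and $G'\ne\emptyset$, put $v=|G'|^{-1}\sum_{g\in G'}\Psi(g)-\Psi(y)$. Otherwise put $v=0$.
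- Estimate $\mathbb E v$ within Euclidean distance $2e^{s/2}Q^{-5}$, and add the estimate to $\bar\alpha$.

**Output:** Estimate the error of every reranker visited within $\epsilon/4$, and return the best.

**Fig. 1.** The pruned perceptron.

---

**Theorem 1.** *Suppose that the data is threshold-separable or top-separable with margin $\delta$. Choose $\mu\ge1$ so that the corresponding $\kappa$ in Figure 1 is at most 1. With probability at least $2/3$, the algorithm returns a reranker with error at most $\epsilon$. It uses*

$$M=(n/\epsilon)^{O(\mu\log(2R/\kappa))}\ \text{ examples and time }\ dM\,(n/\epsilon)^{O(\mu/\kappa^2)} .$$

*It is an SQ learner with tolerance $1/M$ and at most $M(n/\epsilon)^{O(\mu/\kappa^2)}$ queries.*

The exponent $\mu/\kappa^2$ equals $1/(\mu^3\delta^2)$ in the threshold-separable case and $1/(\mu\delta^2)$ in the top-separable case.

Omitting the perceptron and returning the best $\xi$ gives *exhaustive search*. It learns top-separable data with tolerance $\epsilon/4$ and $(n/\epsilon)^{O(1/\delta^2)}$ queries. All proofs are in the appendix.

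## 4. LOWER BOUNDS

### 4.1. Single Utterances

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose that $1\le\mu\le\nu$, $n\ge1/\delta$, and*

$$\nu\mu^3\log^4(2\mu)\le c\,\delta^{-2}.$$

*Then no SQ learner with tolerance $n^{-\mu}$ and at most $n^\nu$ queries achieves error $1/3$, with probability $2/3$, on all threshold-separable distributions with margin $\delta$. This holds already for $R\le1/\delta$ and $d=O(\delta^{-4}\log n)$.*

For $R\le1/\delta$ and constant $\epsilon$, Theorems 1 and 2 establish (1) up to powers of $\log(1/\delta)$ in $\mu$ and $\nu$. Theorem 2 also applies to the larger class of top-separable distributions.

### 4.2. Histories Chosen by the Decoder

Now let an example be a conversation of at most $L$ utterances, with their lists and reference transcriptions. The features of a hypothesis may depend, in a known and efficiently computable way, on the hypotheses that the decoder selected earlier. The error of a decoder is the probability that it selects a non-optimal hypothesis anywhere in the conversation.

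Call the data *self-separable* with margin $\delta$ if some unit vector $U$, decoding with its own history, always selects an optimal hypothesis and scores it at least $\delta$ above every alternative.

**Theorem 3.**

*(a) Self-separable data can be learned to error $\epsilon$, with probability $2/3$, using tolerance $\epsilon/4$ and $(nL/\epsilon)^{O(1/\delta^2)}$ queries.*

*(b) There is an absolute $c>0$ such that, for $\delta\le c$ and $L\ge\delta^{-4}$, no SQ learner with tolerance $L^{-c/\delta^2}$ and at most $L^{c/\delta^2}$ queries achieves error $1/3$, with probability $2/3$, on all self-separable distributions.*

*(c) If one-way functions exist, no algorithm of any kind achieves this with training and decoding time polynomial in $L$ and $1/\delta$.*

*Parts (b) and (c) hold with $n=2$. The only features needed are the recognizer score, unigram counts, and one backoff trigger that counts the words already in the history.*

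If $n=2$ and the histories are supplied externally, tied utterances impose no constraint. On top-separable data the ordinary perceptron then makes at most $\delta^{-2}$ mistakes. The hard conversations in Theorem 3 even satisfy the separation assumption of [1] along the histories that $U$ produces. The difficulty is that the references do not reveal those histories.

## 5. DISCUSSION

Table 1 collects the bounds.

| Assumption | Tolerance a fixed inverse polynomial | Any tolerance |
|---|---|---|
| Threshold-separable, $R\le1/\delta$ | $n^{\Theta(\delta^{-2})}$ | $n^{\tilde\Theta(\delta^{-1/2})}$ |
| Top-separable | $n^{\Theta(\delta^{-2})}$ | between $n^{\tilde\Omega(\delta^{-1/2})}$ and $n^{O(\delta^{-1})}$ |
| Self-separable, $n=2$ | $L^{\Theta(\delta^{-2})}$ | $L^{\Theta(\delta^{-2})}$ |

**Table 1.** SQ cost, meaning the larger of the number of queries and the inverse tolerance. Here the error is $1/3$, $\delta$ is small, $n\ge1/\delta$ and $L\ge\delta^{-4}$.

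The cube in (1) arises as follows. Among $e^h$ random scorers, one is correlated enough with $U$ to confine the beam to a score window of width $\kappa\approx\sqrt{s/h}$. A polynomial of degree $s$ that is bounded on such a window can reach $\exp(s\sqrt{\delta/\kappa})$ at distance $\delta$ beyond its edge. This must exceed $n$, which gives $hs^3\approx\delta^{-2}\log^4n$. The argument needs to know where the edge lies, and that is the role of the threshold.

Two questions remain open. First, for top-separable data we have not closed the gap between the necessary condition $\nu\mu^3\gtrsim\delta^{-2}$ and the sufficient condition $\nu\mu\gtrsim\delta^{-2}$. Second, Theorem 2 concerns SQ learners only. Its instances are built from parities, which linear algebra can exploit, so a bound for all algorithms would need different instances.

## 6. PREVIOUS WORK

Top-separability is the weak margin condition of Kar, Narasimhan and Jain [3] for precision at rank one. Their perceptron bounds use stronger conditions. Threshold-separability is the reranking form of the multiple-instance assumption. For that problem, Sabato and Tishby [4] bound the sample complexity and give a reduction to single-instance learning. Using a high power to let one instance dominate its bag goes back to Gärtner et al. [5].

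The closest algorithms concern polyhedra and multiclass prediction. Klivans and Servedio [6] use Chebyshev polynomials to obtain an exponent of order $\delta^{-1/2}$ for intersections of halfspaces, and Beygelzimer et al. [7] carry this to bandit feedback. The endpoint $\mu=\nu$ of Theorem 1 adapts their idea. Guessing a Gaussian vector that happens to correlate with the target is used by Alman, Patel and Servedio [8]. Our features are rescaled random Fourier features [9]. The new step is to use the guess as a beam whose Gaussian tails offset the growth of the polynomial. This step produces the full curve.

Theorem 2 draws on three ideas. Quadratic tests for Hamming levels appear in Patel and Vempala's version [10] of Tiegel's lower bound for polyhedra [11]. SQ bounds for planted sparse constraints are due to Feldman, Perkins and Vempala [12]. Rubinstein [13] uses codes to make a wrong guess costly in many coordinates. Combining these gives exponents of $n$ that match the algorithm, even when $\delta$ is fixed and $n$ grows.

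Trade-offs between data and time are known for sparse halfspaces [14] and random constraint satisfaction [15]. We know of no earlier matching trade-off for reranking. Magen, Joshi and Vardi [16] show that one-way functions make autoregressive linear thresholds hard to learn from final answers. Theorem 3(c) is an analogue for a single trigger feature, while parts (a) and (b) determine the dependence on the margin.

## 7. CONCLUSION

Requiring only one optimal hypothesis to win changes the complexity of training a reranker. For threshold-separable data with $R\le1/\delta$, the data and time exponents of SQ learning obey $\nu\mu^3=\tilde\Theta(\delta^{-2})$, and a pruned perceptron attains this curve. When the decoder's choices among ties feed its trigger features, additional data no longer lowers the SQ exponent by more than a constant factor.

## Appendix

### A. Random Scorers

Let $h\ge25$. Call $\xi\sim\mathcal N(0,I)$ *lucky* if $\langle\xi,U\rangle\ge\sqrt h$. This event has probability at least $(2\pi)^{-1/2}e^{-(\sqrt h+1)^2/2}\ge e^{-h}$. So $\lceil5e^h\rceil$ draws contain a lucky vector with probability at least $1-e^{-5}$. The first such vector has the law of $\xi$ conditioned on being lucky.

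This conditioning leaves the component orthogonal to $U$ standard Gaussian. Hence, if $\|x-x'\|\le1$ and $\langle U,x-x'\rangle=\gamma\ge0$, then for all $z>0$,

$$\Pr\big[\langle\xi,x'-x\rangle\ge z-\gamma\sqrt h\ \big|\ \text{lucky}\big]\le e^{-z^2/2}. \tag{2}$$

**Proof of Theorem 3(a).** Take $h=2\delta^{-2}\ln(100nL/\epsilon)$. Apply (2) with $z=\delta\sqrt h$ to each comparison along the history produced by $U$. A lucky $\xi$ departs from this history with probability at most $\epsilon/100$, over the choice of $\xi$ and of the conversation. By Markov's inequality, its error is at most $\epsilon/2$ with probability at least $0.98$. Estimating the errors of all draws within $\epsilon/4$ then finds one with error at most $\epsilon$. ∎

For $L=1$, it is enough to compare the top hypothesis with the members of $B$. This proves the claim about exhaustive search in Section 3.

### B. Proof of Theorem 1

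Condition on $\xi$ being lucky. We construct a polynomial score that nearly separates the pruned examples, represent it using $\Psi$, and then analyze the updates.

**Step 1: the beam.** Fix an example, and let $g\in G$ maximize $\langle U,\cdot\rangle$ over the list. Put

$$z_x=\langle U,g-x\rangle/\kappa\ge0,\qquad Z=\max_{x\text{ in the beam}}z_x .$$

The beam width is $\sqrt{8s}=\kappa\sqrt h$. By (2), $g$ is pruned with probability at most $ne^{-4s}$. A hypothesis with $z_x>2$ survives with probability at most $e^{-4s(z_x-1)^2}\le e^{-sz_x^2}$.

Call the beam *regular* if $g$ survives and $Z\le2$. Define $\ell=0$ for a regular beam, and $\ell=1+(2\max\{Z,2\})^s$ otherwise. Since $2ze^{-z^2}\le e^{-1}$ for $z\ge2$,

$$\mathbb E\ell\le n(1+4^s)e^{-4s}+n\sup_{z>2}\big(1+(2z)^s\big)e^{-sz^2}\le4ne^{-s}\le\frac{\epsilon}{1000}. \tag{3}$$

**Step 2: a polynomial score.** We construct $F\ge0$ such that, whenever $G'\ne\emptyset$ and $b\in B$ survives,

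$$\frac1{|G'|}\sum_{g'\in G'}F(g')-F(b)\ge1-\ell . \tag{4}$$

Because $F\ge0$, it suffices to prove two facts:

- On regular beams, $F(g)/n-F(b)\ge1$.
- On all beams, $F(b)\le(2\max\{Z,2\})^s$.

*Threshold-separable case.* Let $T_m$ be the Chebyshev polynomial of degree $m$, and put

$$F(x)=T_{s/2}\big(1+\langle U,x\rangle/\kappa\big)^2 .$$

Recall that $|T_m|\le1$ on $[-1,1]$, that $|T_m(z)|\le(2|z|)^m$ elsewhere, and that $T_m(1+z)\ge\frac12(1+\sqrt z)^m$ for $z\ge0$.

Since $\langle U,g\rangle/\kappa\ge\mu^{-2}$,

$$F(g)\ge\tfrac14(1+1/\mu)^s\ge\tfrac14\,2^{s/\mu}\ge2n .$$

Also $-z_b\le\langle U,b\rangle/\kappa\le0$. Thus $F(b)\le1$ if $z_b\le2$, and $F(b)\le(2z_b)^s$ otherwise. Both facts follow.

*Top-separable case.* Put

$$F(x)=2n\Big(1+\frac{\langle U,x-x_0\rangle}{2\kappa}\Big)^s=2n\Big(1+\frac{z_{x_0}-z_x}2\Big)^s .$$

Then $F(g)\ge2n$. On a regular beam we have $1/\mu\le z_b\le2$ and $z_{x_0}\le2$, so

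$$\frac{F(b)}{F(g)}=\Big(1-\frac{z_b}{2+z_{x_0}}\Big)^s\le e^{-s/(4\mu)}\le\frac1{2n}.$$

This gives the first fact. The second follows from $F(b)\le2n(1+Z/2)^s$ and $2n\le2^s$.

**Step 3: representing the score.** In both cases

$$F(x)=\sum_{j\le s}a_j\langle U,\hat x\rangle^j,\qquad\|\hat x\|\le1,\qquad\sum_j|a_j|\le A:=(6R/\kappa)^s,$$

with coefficients that do not depend on the example. For the threshold case we use that the absolute coefficients of $T_m$ sum to at most $3^m$. Note that $Ae^{s/2}\le Q$.

Write $\psi_\omega(x)=e^{s\|\hat x\|^2/2+i\sqrt s\langle\omega,\hat x\rangle}$, and let $\mathrm{He}_j$ be the monic Hermite polynomials for the standard Gaussian. Their generating function gives

$$\mathbb E_\omega\big[\mathrm{He}_j(\langle\omega,U\rangle)\,\psi_\omega(x)\big]=\big(i\sqrt s\,\langle U,\hat x\rangle\big)^j .$$

Define $w(\omega)=\sum_ja_j(i\sqrt s)^{-j}\mathrm{He}_j(\langle\omega,U\rangle)$. Then

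$$\mathbb E[w(\omega)\psi_\omega(x)]=F(x),\qquad\mathbb E|w(\omega)|^2=\sum_ja_j^2\,j!/s^j\le A^2 .$$

Let $W=N^{-1/2}\big(\overline{w(\omega_l)}\big)_{l\le N}$. The real inner product $\langle W,\Psi(x)\rangle$ is an average of $N$ independent terms, each with mean $F(x)$ and second moment at most $Q^2$. So $\mathbb E|\langle W,\Psi(x)\rangle-F(x)|\le1/Q$. Also $\mathbb E\|W\|^2\le A^2$.

Put

$$\ell'=\ell+\sum_{x\text{ in the beam}}\big|\langle W,\Psi(x)\rangle-F(x)\big| .$$

We have $Q\ge(64n/\epsilon)^4$, so (3) gives $\mathbb E\ell'\le\epsilon/500$. By Markov's inequality, with probability at least $0.98$ over $\xi$ and the $\omega_l$,

$$\mathbb E_{\rm data}\,\ell'\le\epsilon/4\qquad\text{and}\qquad\|W\|\le10A .$$

Fix such a choice. For every $\bar\alpha$ and every example,

$$\langle W,v\rangle\ge\mathbf 1[y\in B]-\ell' . \tag{5}$$

If $y\in G$, this is immediate. If $G'=\emptyset$, then $v=0$ and $\ell\ge1$. In the remaining case it follows from (4).

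**Step 4: the updates.** Let $\rho=2e^{s/2}$, so that $\|v\|\le\rho$ and $\rho\|W\|\le20Q$. Let $t=\lceil Q^5\rceil$, and suppose that $\bar\alpha_0,\dots,\bar\alpha_{t-1}$ all have error greater than $\epsilon/2$. By (5) and the accuracy of the estimates,

$$\langle W,\bar\alpha_t\rangle\ge t\,(\epsilon/4-20Q^{-4}).$$

The selected hypothesis has the highest score in the beam, so $\langle\bar\alpha_j,v\rangle\le0$. Each estimate has norm at most $2\rho$, so $\|\bar\alpha_j\|\le2\rho j$. Therefore

$$\|\bar\alpha_{j+1}\|^2\le\|\bar\alpha_j\|^2+4\rho^2jQ^{-5}+4\rho^2 .$$

Summing gives $\|\bar\alpha_t\|^2\le6\rho^2t^2Q^{-5}$, and hence $\langle W,\bar\alpha_t\rangle\le50\,tQ^{-3/2}$.

The two bounds imply $\epsilon/4\le70Q^{-3/2}$, contradicting $Q\ge(64/\epsilon)^4$. So some iterate has error at most $\epsilon/2$, and the output has error at most $\epsilon$.

**Step 5: resources.** Each update needs $2N$ queries for the coordinates of $v/\rho$, and tolerance $Q^{-8}$ suffices. There are $e^hQ^{O(1)}$ queries in total.

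To use samples, advance all runs together. At each step, draw one fresh batch and share it among the runs. Use one more batch for the final selection. By Hoeffding's inequality and a union bound, batches of size $O(Q^{16}(h+\log Q))$ answer all queries accurately with probability at least $0.99$.

Since $h\le Q^{O(1)}$, the total number of examples is $Q^{O(1)}$. The time is $de^hQ^{O(1)}$, and the failure probabilities sum to less than $1/3$. Substituting the values of $s$, $h$ and $Q$ gives the theorem. ∎

### C. Proof of Theorem 2

**Parameters.** Let $K$ be the least positive integer with $K\ge200\mu\log_2(K+1)$, so that $K=O(\mu\log2\mu)$. Put

$$q=\lceil112\,\nu/\mu\rceil,\qquad r=\Big\lfloor\frac{\log n}{\log(K+1)}\Big\rfloor,\qquad J=Kr .$$

For a small enough constant $c$, the hypothesis gives $20K^2\sqrt q\le1/\delta\le n$. In particular $r\ge1$, and therefore $J\ge100\mu\log_2n$.

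**A code.** Choose a linear code $C^\perp\subseteq\mathbb F_2^r$ that is maximal subject to all its nonzero words having weight greater than $r/10$. By maximality, the Hamming balls of radius $r/10$ around its words cover the space. Each ball has at most $2^{0.47r}$ points, so $|C^\perp|\ge2^{0.53r}$.

The dual code $C$ then has at most $2^{0.47r}$ words, and the balls around them do not cover the space. Fix a vector $e$ at distance greater than $r/10$ from $C$.

**The distributions.** The secret is $u=(u_1,\dots,u_r)$, with each $u_j\in\{\pm1\}^{K\times q}$. Define a reference distribution $P_0$ on $(a,y)$ as follows.

- The bit $y$ is uniform.
- For $j\le r$, the matrix $a_j\in\mathbb R^{K\times q}$ has one nonzero entry in each row. Its position is uniform and its value is a uniform sign.
- All these choices are independent.

Let $t_j=\langle u_j,a_j\rangle$, so that $t\in\Theta:=\{-K,-K+2,\dots,K\}^r$. For $\theta\in\Theta$ define $\pi(\theta)\in\mathbb F_2^r$ by $\pi(\theta)_j=(K-\theta_j)/2\bmod2$. Let $P_u$ be $P_0$ conditioned on $\pi(t)\in C+ye$.

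The list has one hypothesis for each $\theta\in\Theta$ with $\pi(\theta)\in C\cup(C+e)$. Its size is at most $(K+1)^r\le n$. A hypothesis is optimal if $\pi(\theta)\in C+ye$.

These losses can be realized as word errors. Give each hypothesis two words, the first naming its coset and the second naming $\theta$. Let the reference be the word for $y$ followed by a word that no hypothesis contains.

**The features.** Define

$$U=\frac1{\sqrt3}\left(1,\ \frac{(u_j)_j}{\sqrt{rKq}},\ \frac{(u_j\otimes u_j)_j}{\sqrt r\,Kq}\right),$$

$$x_\theta=\frac{\sqrt3}{8rK^2\sqrt q}\Big(0.4r-\|\theta\|^2,\ \ 2\sqrt{rKq}\,(\theta_ja_j)_j,\ \ -\sqrt r\,Kq\,(a_j\otimes a_j)_j\Big).$$

The list depends only on $a$. We have $\|U\|=1$ and

$$\langle U,x_\theta\rangle=\frac{0.4r-\|\theta-t\|^2}{8rK^2\sqrt q}.$$

Under $P_u$, the hypothesis $\theta=t$ is optimal and scores $1/(20K^2\sqrt q)\ge\delta$. A non-optimal $\theta$ differs from $t$ by at least 2 in more than $r/10$ coordinates, so its score is negative.

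Before the common scaling, the three blocks of $x_\theta$ have norms at most $rK^2$, $2rK^2\sqrt q$ and $rK^2q$. Within a list, the first block varies by at most $rK^2$ and the third is constant. The diameter is therefore at most $\sqrt{3(1+16q)}/(8\sqrt q)<1$. Also $\|x_\theta\|\le\sqrt q\le1/\delta$, and the dimension is $1+rKq+r(Kq)^2=O(\delta^{-4}\log n)$. Thus every $P_u$ is admissible.

**Correlations.** Under $P_0$, the vector $\pi(t)$ is uniform and independent of $y$. Hence

$$\frac{dP_u}{dP_0}=1+\sum_{w\in C^\perp\setminus\{0\}}\phi_{w,u},\qquad\phi_{w,u}=(-1)^{w\cdot(\pi(t)+ye)} . \tag{6}$$

For two secrets $u,u'$, let $\rho_{jl}$ be the inner product of row $l$ of $u_j$ with row $l$ of $u'_j$, divided by $q$. The sign $(-1)^{\pi(t)_j}$ is the product of the $K$ nonzero terms of $\langle u_j,a_j\rangle$. Independence of the rows gives

$$\mathbb E_{P_0}[\phi_{w,u}\phi_{w,u'}]=\prod_{j:w_j=1}\ \prod_{l\le K}\rho_{jl}. \tag{7}$$

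Fix $u$ and choose $u'$ uniformly. The $J$ numbers $\rho_{jl}$ are independent averages of $q$ uniform signs, so each satisfies $\mathbb Ee^{q\rho_{jl}^2/4}\le\sqrt2$. Since $q\ge112$,

$$\Pr\Big[\sum_{j,l}\rho_{jl}^2>J/40\Big]\le2^{J/2}e^{-qJ/160}\le e^{-qJ/320}\le n^{-35\nu}. \tag{8}$$

The product (7) has at least $J/10$ factors. Outside the event in (8), their mean square is at most $1/4$. By the inequality of arithmetic and geometric means, the product then has absolute value at most $2^{-J/10}\le n^{-10\mu}$.

**One query.** Fix a query $f$, a nonzero $w\in C^\perp$ and a sign $\sigma$. Let $S$ be the set of secrets with $\sigma\,\mathbb E_{P_0}[f\phi_{w,u}]>n^{-2\mu}$, and suppose that $S$ has density $p>0$. Cauchy–Schwarz, (7) and (8) give

$$n^{-4\mu}\le\mathbb E_{P_0}\Big[\big(\mathbb E_{u\in S}\,\phi_{w,u}\big)^2\Big]\le n^{-10\mu}+\frac{n^{-35\nu}}p .$$

Thus $p\le2n^{4\mu-35\nu}$. There are at most $2^r\le n$ choices of $w$ and two signs. By (6), all but an $n^{-28\nu}$ fraction of the secrets satisfy

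$$\big|\mathbb E_{P_u}f-\mathbb E_{P_0}f\big|\le n\cdot n^{-2\mu}\le n^{-\mu}. \tag{9}$$

**The learner.** Fix the learner's random choices, and answer each query with its expectation under $P_0$. This determines at most $n^\nu$ queries and an output reranker. Treat the error of that reranker as one more query.

Under $P_0$ the list is independent of $y$, and each hypothesis is optimal for exactly one value of $y$. The error under $P_0$ is therefore $1/2$.

By (9), for all but a $2n^{-27\nu}$ fraction of the secrets, every answer is valid for $P_u$ and the error under $P_u$ is at least $1/2-n^{-\mu}>1/3$. Averaging over the learner's random choices gives a secret on which it succeeds with probability less than $2/3$. ∎

### D. Proof of Theorem 3(b) and (c)

Let $D=\lfloor1/(108\delta^2)\rfloor$, and let $m$ be a power of two. The secret is $k=(k_1,\dots,k_D)\in\{0,\dots,m-1\}^D$, also viewed as a string of $D\log_2m$ bits.

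The vocabulary includes words $w_{ij}$ for $i\le D$ and $j<m$. The target gives weight 1 to the recognizer score, weight 1 to the backoff trigger, and weight $D^{-1/2}$ to each unigram $w_{ik_i}$. All other weights are zero.

**Reading the secret.** The conversation opens with one utterance for each pair $(i,j)$. Its hypotheses are $w_{ij}$, with recognizer score 0, and the empty string, with recognizer score $\frac12D^{-1/2}$. After these utterances, $w_{ij}$ is in the target's history exactly when $j=k_i$.

**Gates.** Represent a Boolean value by the presence of a word in the history. A NOR gate with inputs $p,p'$ is an utterance with two hypotheses: a new word $z$, with recognizer score $\frac12$, and the string $p\,p'$, with recognizer score 0. The target selects $z$ exactly when neither input is present.

A NOT gate is the same with one input, and it never changes its input's value. A NOR gate can add an absent input to the history. We therefore give each NOR gate private copies of its inputs, each made with two NOT gates. Any Boolean circuit is simulated in this way with a constant number of utterances per gate.

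**References.** The conversation ends with a NOT gate applied to the circuit's output. The reference for this utterance is the hypothesis that the target selects. Every earlier reference consists of two words that occur in no hypothesis, so both hypotheses tie with two errors.

The target has norm $\sqrt3$ and wins every decision by at least $\frac12D^{-1/2}$. Competing feature vectors are at distance less than 3. After normalization, the margin is at least $1/(6\sqrt{3D})\ge\delta$. An example reveals only the circuit and its value on $k$.

**Part (b).** Draw a uniform bit string $a$, and use a circuit for $\langle a,k\rangle\bmod2$. This is the parity of a subset of the indicators of the words $w_{ij}$, so $O(Dm)$ utterances suffice. For small $\delta$ and $L\ge\delta^{-4}$, we can take $m\ge L^{1/3}$.

Let $P_0$ replace the circuit's value by an independent uniform bit $y$. Every decoder has error $1/2$ under $P_0$. The true distribution has density $1+(-1)^{y+\langle a,k\rangle}$ relative to $P_0$, and these characters are orthonormal as $k$ varies.

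By Bessel's inequality, the expectation of a query differs from its value under $P_0$ by more than $\eta$ for at most $\eta^{-2}$ secrets. Take $\eta=m^{-D/4}$ and at most $m^{D/4}$ queries, plus one for the final error. At most a $2m^{-D/4}$ fraction of the secrets is affected. As in Appendix C, the learner fails on the others. Finally, $m^{D/4}\ge L^{D/12}\ge L^{c/\delta^2}$.

**Part (c).** If one-way functions exist, there is a polynomial-time family $f_k:\{0,1\}^D\to\{0,1\}$, with $k\in\{0,1\}^D$, that no polynomial-time oracle algorithm distinguishes from a random function [17, 18].

Take $m=2$, draw $a$ uniformly, and use a circuit for $k\mapsto f_k(a)$. Then $L$ and $1/\delta$ are polynomial in $D$, and each training conversation can be built from one pair $(a,f_k(a))$. A successful learner would predict $f_k$ at a fresh point with accuracy at least $2/3$, which fresh oracle calls can verify. For a random function, the accuracy is $1/2$ up to a negligible term. This distinguishes the two, a contradiction. ∎
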